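# A Sharp Threshold for the Difference-of-Convex Approach to Linear Complementarity Problems with M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many linear programs the difference-of-convex algorithm (DCA) must solve when it is applied to the piecewise linear penalty of a linear complementarity problem of order $n$. We consider matrices with nonpositive off-diagonal entries, diagonal entries at least 4, and absolute off-diagonal column sums at most a fixed number $W$. If $W<2$, one simple subgradient rule solves the problem with $O(n)$ linear programs from every feasible starting point. For every $W>2$, there are symmetric, strictly diagonally dominant instances and feasible starting points for which every choice of subgradients needs $2^{\Omega(n)}$ linear programs, and computing a prescribed iterate is PSPACE-hard. The exponential bound also holds from the customary neutral start, for symmetric M-matrices with eigenvalues in $[1,7]$. On those instances, a DCA for the bilinear penalty converges linearly with factor $9/16$.

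## 1 Introduction

We study the number of iterations that the difference-of-convex algorithm (DCA) needs on the linear complementarity problem (LCP)

$$0\le y\ \perp\ w\triangleq q+Ny\ \ge 0, \tag{1}$$

where $q\in\mathbb R^n$ and $N\in\mathbb R^{n\times n}$, when the problem is written in the piecewise linear penalty form

$$\underset{y\in\Omega}{\text{minimize}}\ \ \phi(y)\triangleq\sum_{i=1}^n\min(y_i,w_i),\qquad \Omega\triangleq\{y\ge0\mid q+Ny\ge0\}. \tag{2}$$

Each iteration guesses which member of every pair $(y_i,w_i)$ should vanish and minimizes the sum of the guessed variables by a linear program (LP). The method is Mangasarian's successive linearization [13], which Le Thi and Pham Dinh [11] studied as a DCA. Jara-Moroni, Pang and Wächter [10] extended it to linear programs with complementarity constraints and proposed better choices of the subgradient at ties $y_i=w_i$. Their termination proof counts the exponentially many possible guesses. Yet each of their large LCP instances took two LPs, and the method was much faster there than the DCA for the bilinear penalty $y^Tw$ [10, Table 1].

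This contrast raises a question. On well-behaved LCPs, can the subgradients always be chosen so that few LPs are needed? We answer it for M-matrices, whose LCPs can be solved by a single suitable LP [12]. Suppose that the diagonal entries are at least 4 and the absolute off-diagonal column sums are at most a fixed $W$. There are three regimes.

- If $W<1$, one LP suffices. This follows at once from least-element theory.
- If $W<2$, resolving every tie by penalizing $y_i$ solves (1) with $O(n)$ LPs, whatever $q$ and the feasible starting point (Theorem 3).
- If $W>2$, some instances and feasible starting points require $2^{\Omega(n)}$ LPs under every choice of subgradients (Corollary 8).

The lower bound covers randomized rules, rules that try all subgradients, and rules that know the solution. It concerns the iteration with exact subgradients and exact LP solutions. It does not cover variants with proximal terms or nearly active pieces, such as [15].

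Murty [14] and Fathi [4] gave exponential examples for pivoting methods on P-matrices and on symmetric positive definite matrices. On nondegenerate M-matrix problems, however, every simple principal pivoting method needs only linearly many pivots [6]. The $k$-means method, another alternating scheme, can take exponentially many steps [19], and predicting its output is PSPACE-complete [17]. Worst-case analyses of the general DCA [1, 7] bound the work in terms of the accuracy and do not address finite termination on (2). A closely related iteration appears for discounted games under the name objective improvement [3]. To our knowledge, neither the linear nor the exponential bound above was known.

Section 2 defines the iteration and records its elementary properties. Sections 3 and 4 treat column sums below and above two. Section 5 derives the iteration and complexity lower bounds, extends the former to the starting point used in [10], and compares the two penalties. Section 6 lists open questions.

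## 2 The Difference-of-Convex Iteration

We write $\mathbf 1$ for the vector of ones and $t_\pm=\max(\pm t,0)$. Throughout, $w=q+Ny$ carries the same superscripts as $y$. For $\xi\in[0,1]^n$, the DCA subproblem is

$$\mathrm{LP}(\xi):\qquad \underset{y\in\Omega}{\text{minimize}}\ \ \ell_\xi(y)\triangleq\sum_{i=1}^n\big[\xi_iy_i+(1-\xi_i)w_i\big].$$

Its cost vector is $c(\xi)\triangleq\xi+N^T(\mathbf 1-\xi)$. Since (1) has no objective function, the penalty parameter of [10] plays no role.

**Definition 1.** A vector $\xi\in[0,1]^n$ is *admissible* at $y\in\Omega$ if $\xi_i=1$ whenever $y_i<w_i$ and $\xi_i=0$ whenever $y_i>w_i$. A *run* is a sequence in $\Omega$ in which $y^{k+1}$ solves $\mathrm{LP}(\xi^k)$ for some $\xi^k$ admissible at $y^k$. The *$y$-rule* takes $\xi_i=1$ at every tie. □

Admissible vectors encode the subgradient choices of [10]. They satisfy $\ell_\xi\ge\phi$, with equality at $y$. Ties cannot be avoided. At a vertex of $\Omega$, at least $n$ of the $2n$ variables vanish, so every vertex that is not a solution has a pair with $y_i=w_i=0$.

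A *Z-matrix* has the form $N=D-P$, where $D$ is diagonal and $P\ge0$ has zero diagonal. We say that $N$ has *column sums at most $W$* if $P^T\mathbf 1\le W\mathbf 1$. If also $W<\min_iN_{ii}$, then $N$ is a nonsingular M-matrix. For a nonsingular M-matrix, every principal submatrix has a nonnegative inverse, and (1) has a unique solution $y^*$, which satisfies $y^*\le y$ for all $y\in\Omega$ [2, Section 3.11].

**Proposition 2.** Let $N$ be a nonsingular M-matrix.

(a) If $c(\xi)>0$, then $y^*$ is the unique solution of $\mathrm{LP}(\xi)$. This holds for every $\xi$ if $N$ has column sums at most $W<\min(1,\min_iN_{ii})$. It holds for $\xi=\frac12\mathbf 1$ if $W<\min_iN_{ii}$.

(b) Every run under the $y$-rule reaches $y^*$ within $2^n$ LPs.

*Proof.* Part (a) follows from the least-element property and the formula for $c(\xi)$.

For (b), let $y\in\Omega$ with $\phi(y)>0$. Put $I=\{i\mid y_i\le w_i\}$ and let $J$ be its complement. Define $v_I=y_I$ and $v_J=N_{JJ}^{-1}(w_J+P_{JI}y_I)$, so that $v\ge0$ and $(Nv)_J=w_J$. If $y_i=0$, then $v_i=0$. If $w_i=0$, then either $i\in J$ and $(Nv)_i=0$, or $v_i=0$ and $(Nv)_i\le0$. Hence $y-tv\in\Omega$ for small $t>0$, and the next LP has objective value $(1-t)\phi(y)$ there. The optimal values of successive LPs therefore decrease strictly until $y^*$ is reached, and no $\xi\in\{0,1\}^n$ is repeated. □

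## 3 Column Sums Below Two

We measure progress by the total slack, at the solution, of the indices for which $w_i$ is wrongly guessed to vanish:

$$Q(\xi)\triangleq\sum_{i=1}^n(1-\xi_i)\,w_i^*.$$

**Theorem 3.** Let $N$ be a Z-matrix with diagonal entries at least 4 and column sums at most $W$, where $0<W<2$. Every run under the $y$-rule satisfies

$$Q(\xi^{k+1})\le\frac W2\,Q(\xi^k)\qquad\text{and}\qquad\|y^{k+1}-y^*\|_1\le\frac{Q(\xi^k)}{2-W}. \tag{3}$$

It reaches $y^*$ after at most $1+n\big(1+1/\log_2(2/W)\big)$ LPs.

*Proof.* Write $\xi=\xi^k$, $y=y^{k+1}$, $\xi'=\xi^{k+1}$ and $d=y-y^*\ge0$. Then $Nd=w-w^*$, and $d_i=0$ whenever $y_i=0$. Let $\pi\ge0$ be an optimal multiplier for the constraint $w\ge0$ in $\mathrm{LP}(\xi)$, and put $\zeta=\mathbf 1-\xi-\pi$. Complementary slackness gives

$$\zeta_i\le1-\xi_i,\ \text{ with equality if }w_i>0;\qquad (N^T\zeta)_i=-\xi_i\ \text{ if }y_i>0. \tag{4}$$

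If $y_i>0$, then $N_{ii}\zeta_i\le(P^T\zeta)_i\le W$, so $\zeta_i<\frac12$. Since $\xi$ is binary, it follows that $\zeta_i=0$ and $\xi_i=1$ on the set $U\triangleq\{i\mid y_i>0,\ w_i>0\}$. The last condition in (4) also yields

$$(\mathbf 1-2\zeta)^TNd\ \ge\ \sum_i(N_{ii}-W+2\xi_i)\,d_i. \tag{5}$$

We claim that, for every $i$,

$$(1-2\zeta_i)(Nd)_i\ \le\ (\xi_i'-\xi_i)\,w_i^*+\begin{cases}N_{ii}d_i&\text{if }i\in U,\\0&\text{otherwise.}\end{cases} \tag{6}$$

There are three cases.

(i) Let $y_i=0$. Then $\xi_i'=1$ and $-w_i^*\le(Nd)_i\le0$. Since $1-2\zeta_i\ge2\xi_i-1$, the left side of (6) is at most $0$ if $\xi_i=1$, and at most $w_i^*$ if $\xi_i=0$.

(ii) Let $y_i>0=w_i$. Then $\xi_i'=0$ and $(Nd)_i=-w_i^*$, so it suffices to have $1-2\zeta_i\ge\xi_i$. This follows from $\zeta_i\le0$ if $\xi_i=1$, and from $\zeta_i<\frac12$ if $\xi_i=0$.

(iii) Let $i\in U$. The left side equals $(Nd)_i\le N_{ii}d_i$, which suffices unless $\xi_i'=0$ and $w_i^*>0$. In that case $y_i^*=0$ and $w_i<y_i=d_i$, so $(Nd)_i\le N_{ii}d_i-w_i^*$.

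Summing (6) and comparing with (5), we obtain

$$Q(\xi)-Q(\xi')\ \ge\ \sum_{i\in U}(2-W)d_i+\sum_{i\notin U}(N_{ii}-W)d_i\ \ge\ (2-W)\|d\|_1. \tag{7}$$

If $\xi_i'=0$ and $w_i^*>0$, then $w_i<d_i$ as in (iii), and so $w_i^*=w_i-N_{ii}d_i+(Pd)_i\le(Pd)_i$. Thus $Q(\xi')\le W\|d\|_1$. Together with (7), this proves (3).

To count iterations, we use a subset-sum argument of the kind familiar from discrete Newton methods [16]. Sort the positive entries of $w^*$ as $t_1\le t_2\le\cdots$, and let $S_j=t_1+\dots+t_j$, with $S_0=0$. A subset sum in $(S_{j-1},S_j]$ contains a term of index at least $j$, so it is at least $\max(S_{j-1},t_j)\ge S_j/2$. Every positive $Q(\xi^k)$ therefore lies in one of at most $n$ intervals $[S_j/2,S_j]$. By (3), each interval contains at most $1+1/\log_2(2/W)$ terms of the sequence. Once $Q(\xi^k)=0$, we have $y^{k+1}=y^*$. □

The linear order is attained under this rule.

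**Example 4.** Let $1<W<2$, $b=(W-1)/2$, $a=1+b$ and $q_j=(b/(2a))^j$. For $j=1,\dots,r$, take variables $u_j$ and $v_j$ with respective slacks

$$1+4u_j\qquad\text{and}\qquad q_j+4v_j-au_j-bu_{j-1},\qquad u_0\triangleq0.$$

Let $y^j$ have $u_j=q_j/a$, $v_{j+1}=q_{j+1}/4$ (omitted if $j=r$), and all other entries zero. At $y^j$ with $j<r$, the $y$-rule penalizes the slack only in the pair of $v_{j+1}$. After minimization over $v$, the next objective is

$$\sum_iu_i+(q_{j+1}-au_{j+1}-bu_j)_++\tfrac14\sum_{i\ne j+1}(au_i+bu_{i-1}-q_i)_+.$$

It increases strictly in each $u_i$ with $i\ne j+1$. With these variables at zero, its slope in $u_{j+1}$ is negative below $q_{j+1}/a$ and positive above. Hence the next iterate is $y^{j+1}$, and the run from $y^1$ needs at least $r=n/2$ LPs. □

## 4 Column Sums Above Two

We now show that the DCA can be made to iterate an arbitrary Boolean circuit. A *clocked circuit* consists of a circuit $F:\{0,1\}^m\to\{0,1\}^m$ with two-input gates, a string $a^0$, and integers $\tau_1,\dots,\tau_m,K$ given in binary, such that the strings $a^{k+1}=F(a^k)$ satisfy

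$$\sum_i\tau_ia_i^k=k\qquad\text{for }0\le k\le K+1.$$

Any circuit becomes clocked when a binary counter is run alongside it.

**Theorem 5.** Fix rationals $2<W<\Lambda$. From a clocked circuit, one can construct in polynomial time a vector $q>0$, a symmetric Z-matrix $N=\Lambda I-P$ with $0\le P_{ij}\le W/n$, and a point $y^0\in\Omega$. The order $n$ is linear in $m$ plus the number of gates. There are points $y^1,\dots,y^K\in\Omega$ such that:

(a) for $k<K$ and every $\xi$ admissible at $y^k$, the unique solution of $\mathrm{LP}(\xi)$ is $y^{k+1}$;

(b) for $k\le K$, we have $a_i^k=1$ if and only if a designated coordinate of $y^k$, depending only on $i$ and the parity of $k$, is positive;

(c) $\phi(y^k)-\phi(y^{k+1})\ge2$ for $k<K$, and $\phi(y^K)\ge\frac12\phi(y^0)>0$.

We use two copies of the circuit that feed each other in turn, a device also used by Fearnley and Savani [5] for the simplex method. The difficulty here is that (1) has no side constraints in which to encode the gates. A complementary pair can imitate a constraint, but it becomes tied when that constraint is active, and the subgradient rule may then switch it off.

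We therefore enforce the constraints by two groups of pairs. While one group is tied, the other returns to strict complementarity. Each group needs total weight greater than one to resist the objective, which explains the threshold two.

### 4.1 A polytope that evaluates the circuit

For each copy $\sigma\in\{0,1\}$, introduce the following nonnegative variables: a mass $\mu_\sigma$, a variable $x^\sigma_{e,\beta}$ for each wire $e$ and bit $\beta$, and a variable $x^\sigma_{\gamma,\beta\beta'}$ for each gate $\gamma$ and pair of bits. Collect them in $x\in\mathbb R_+^\nu$. Impose $\mu_0+\mu_1=1$ and, in each copy,

$$x^\sigma_{e,0}+x^\sigma_{e,1}=\mu_\sigma\ \text{ for every wire }e,\qquad \sum_i\tau_i\big(x^\sigma_{\mathrm{out}_i,1}-x^\sigma_{\mathrm{in}_i,1}\big)=\mu_\sigma.$$

For each gate $\gamma$ with input wires $e,e'$ and output wire $e''$, impose

$$\sum_{\beta'}x^\sigma_{\gamma,\beta\beta'}=x^\sigma_{e,\beta},\qquad \sum_{\beta}x^\sigma_{\gamma,\beta\beta'}=x^\sigma_{e',\beta'},\qquad \sum_{\gamma(\beta,\beta')=\beta''}x^\sigma_{\gamma,\beta\beta'}=x^\sigma_{e'',\beta''}.$$

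Write these equations as $E_j(x)=0$ for $j=1,\dots,p$, with $E_1=\mu_0+\mu_1-1$. The list may contain repetitions. Define

$$T(x)\triangleq\sum_{\sigma,i}\tau_ix^\sigma_{\mathrm{in}_i,1},\qquad \mathcal H_\sigma\triangleq\big\{x^\sigma_{\mathrm{out}_i,\beta}+x^{1-\sigma}_{\mathrm{in}_i,\beta}\ \big|\ 1\le i\le m,\ \beta\in\{0,1\}\big\}.$$

Thus $\mathcal H_\sigma$ is a family of $2m$ linear forms that are nonnegative on $\mathbb R_+^\nu$.

Let $0\le k\le K$ and $\sigma=k\bmod2$. Let $x^k$ be the binary vector in which copy $\sigma$ has mass one and records the evaluation of $F$ at $a^k$, while the other copy is zero. It satisfies all the equations, and $T(x^k)=k$. Put

$$\mathcal H^k\triangleq\{h\in\mathcal H_\sigma\mid h(x^k)=0\},\qquad V_k(x)\triangleq\sum_{j=1}^p|E_j(x)|+\sum_{h\in\mathcal H^k}h(x).$$

**Lemma 6.** There is a positive integer $\Gamma$, computable in polynomial time, with the following property. For all $k<K$, with $\sigma=k\bmod 2$, we have $V_k(x^{k+1})=0$ and, for all $x\ge0$,

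$$|T(x)+\mu_\sigma-(k+1)|\le\Gamma V_k(x),\qquad \|x-x^{k+1}\|_1\le\Gamma\big(V_k(x)+\mu_\sigma\big). \tag{8}$$

*Proof.* The forms in $\mathcal H^k$ are those with $\beta\ne a_i^{k+1}$, and they vanish at $x^{k+1}$. If $x\ge0$ and $V_k(x)=0$, then

$$x^\sigma_{\mathrm{out}_i,1}=\mu_\sigma a_i^{k+1}\qquad\text{and}\qquad x^{1-\sigma}_{\mathrm{in}_i,1}=\mu_{1-\sigma}a_i^{k+1}.$$

Hence $T(x)=k\mu_\sigma+(k+1)\mu_{1-\sigma}=k+1-\mu_\sigma$. If also $\mu_\sigma=0$, then copy $\sigma$ vanishes and the other copy has the binary input $a^{k+1}$. Induction over the gates gives $x=x^{k+1}$.

We now apply Hoffman's bound [9] to these two feasible linear systems. It states that the distance to the solution set is at most a constant times the constraint violation. For an integer matrix, the constant is bounded by a polynomial in the dimensions times the largest absolute subdeterminant [18, Chapter 10]. All our systems take their rows from one integer matrix, so Hadamard's inequality gives a single bound of polynomial encoding length. Multiplying it by $1+\max_i|\tau_i|$ gives $\Gamma$. □

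### 4.2 The complementarity problem

Fix a rational $A$ with $1<A<W/2$, and put

$$\kappa\triangleq\tfrac12\min\{W-2A,\ 1-2A/\Lambda\},\qquad \varepsilon\triangleq\min\{A-1,\ \kappa\},\qquad n_0\triangleq1+\nu+4m.$$

Repeat equations until $\omega\triangleq A/(2p)$ satisfies $\omega n_0\le\kappa$. The order of the LCP will be $n=n_0+4p$, so that

$$\omega n\le2A+\kappa<W. \tag{9}$$

Let $M\triangleq\lceil6p(\Gamma+1)/\varepsilon\rceil$. Using one additional scalar $s$, define $4p$ *guards* and $4m$ *latches*:

$$\begin{array}{lll}
\text{guard }r=(\sigma,j,\pm):& g_r(x,s)\triangleq s-\mu_\sigma\pm ME_j(x),&\sigma\in\{0,1\},\ 1\le j\le p,\\[2pt]
\text{latch }r=(\sigma,h):& g_r(x,s)\triangleq s-2\mu_{1-\sigma}-Mh(x),&\sigma\in\{0,1\},\ h\in\mathcal H_\sigma.
\end{array}$$

The guards enforce the equations. The latches carry the output of one copy to the input of the other. Let $G$ be the largest absolute coefficient of a variable in these functions, and set

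$$\delta\triangleq\frac{\varepsilon}{4G(1+\Gamma)},\qquad \theta\triangleq\frac1{\Lambda+\omega(1-\delta)}<\frac1\Lambda.$$

The LCP variables are $y=(u_0,u_1,\dots,u_\nu,(v_r))$, with one $v_r$ for each guard and latch. For constants $R$ and $C$ chosen below, let

$$x_j\triangleq u_j/R\quad(1\le j\le\nu),\qquad s\triangleq\sum_{j=0}^\nu u_j+(1-\delta)\sum_rv_r+3T(x)-C. \tag{10}$$

This is an invertible affine change of variables from $y$ to $(x,s,v)$. The slack paired with $v_r$ is

$$w_r\triangleq v_r/\theta-\omega\,g_r(x,s). \tag{11}$$

As a function of $y$, it has coefficient $\Lambda$ on $v_r$. Its other coefficients are $-\omega(1-\delta)$ on each other $v_{r'}$, $-\omega$ on $u_0$, and $-\omega(1+b_{rj}/R)$ on $u_j$, where $b_{rj}$ is the coefficient of $x_j$ in $3T+g_r$. By (9), we can choose $R$ of polynomial encoding length so that all these off-diagonal coefficients lie in $[-W/n,0]$. They define row $r$ of $-P$. The slack paired with $u_j$ is

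$$w_j\triangleq W+\Lambda u_j-\sum_rP_{rj}v_r,\qquad 0\le j\le\nu,$$

which makes $N$ symmetric. Finally, let $C\triangleq R\nu+M+6K+1$. Since $|E_j(0)|\le1$, the constant term in (11) is at least $\omega(C-M)$, so $q>0$.

### 4.3 The DCA applied to this problem

Define $y^k$ by $x=x^k$, $s=1$ and $v_r=\theta\omega\,(g_r(x^k,1))_+$. Then $w_r=\omega\,(g_r(x^k,1))_-$. With $\sigma=k\bmod2$, the admissible weights at $y^k$ are as follows.

| Index $r$ | $g_r(x^k,1)$ | Admissible $\xi_r$ |
|---|---|---|
| guard $(1-\sigma,j,\pm)$ | $1$ | $0$ |
| guard $(\sigma,j,\pm)$ | $0$ | any value in $[0,1]$ |
| latch $(\sigma,h)$ with $h\in\mathcal H^k$ | $1$ | $0$ |
| any other latch | negative | $1$ |

Since all $g_r\le1$, we have $\sum_rv_r\le\theta\omega n<1$. Therefore (10) gives $u_0\ge C-3K-R\nu>0$, and $w_j>u_j\ge0$ for all $j$. It follows that $y^k\in\Omega$, that every $u_j$ receives weight $\xi_j=1$, and that

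$$C-3k\ \le\ \phi(y^k)=\sum_ju_j\ \le\ C+1-3k. \tag{12}$$

The next lemma shows that the weights at the tied guards do not affect the next iterate. It uses the function $\psi(t)\triangleq t_--\theta t_+=\max(-t,-\theta t)$.

**Lemma 7.** Let $k<K$, let $\xi$ be admissible at $y^k$, and define

$$\Psi(x,s)\triangleq s-3T(x)+\omega\sum_r(1-\xi_r)\,\psi\big(g_r(x,s)\big).$$

Then, for all $x\ge0$ and $s\in\mathbb R$,

$$\Psi(x,s)-\Psi(x^{k+1},1)\ \ge\ \frac{\varepsilon}{2(1+\Gamma)}\Big(\|x-x^{k+1}\|_1+|s-1|\Big).$$

*Proof.* Let $\sigma=k\bmod2$, and abbreviate $\mu=\mu_\sigma\ge0$, $\eta=s-\mu_{1-\sigma}$ and $V=V_k(x)$. Then

$$s-1=\eta-\mu+E_1(x),\qquad |E_1(x)|\le V. \tag{13}$$

We bound the change in each part of $\Psi$ from its value at $(x^{k+1},1)$.

*The linear part.* By (8) and (13), its change is at least

$$\eta+2\mu-(1+3\Gamma)V. \tag{14}$$

*The guards.* Fix $j$ and a sign, and put $t=\eta\pm ME_j(x)$. The guard $(1-\sigma,j,\pm)$ has value $t$, and value $0$ at $(x^{k+1},1)$. It contributes $\omega\psi(t)$. The guard $(\sigma,j,\pm)$ has value $g=1+t-2\mu+E_1(x)$, and value $1$ at $(x^{k+1},1)$. Whatever its weight,

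$$(1-\xi_r)\big(\psi(g)-\psi(1)\big)\ge-\theta(g-1)_+\ge-\theta(t_++V).$$

Together they contribute at least $\omega(\chi(t)-\theta V)$, where $\chi(t)\triangleq t_--2\theta t_+$. For every real $z$,

$$\chi(\eta+z)+\chi(\eta-z)=2\chi(\eta)+(1-2\theta)\big(|z|-|\eta|\big)_+.$$

Since $2p\omega=A$ and $(1-2\theta)\omega\ge\varepsilon/(2p)$, all the guards contribute at least

$$A\chi(\eta)-\frac\varepsilon2|\eta|+\frac{\varepsilon M}{2p}\sum_j|E_j(x)|-A\theta V. \tag{15}$$

*The latches.* Only those with $h\in\mathcal H^k$ occur in $\Psi$, and each has value $-1$ at $(x^{k+1},1)$. For such a latch,

$$\psi(g_r)-\psi(-1)\ge-g_r-1=Mh(x)-\eta-\mu+E_1(x).$$

Since $\omega|\mathcal H^k|\le\kappa$ and $\omega\ge\varepsilon/(2p)$, the latches contribute at least

$$\frac{\varepsilon M}{2p}\sum_{h\in\mathcal H^k}h(x)-\kappa(\eta_++\mu+V). \tag{16}$$

Now add (14)–(16). The choice of $\kappa$ and $\varepsilon$ gives

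$$\eta+A\chi(\eta)-\kappa\eta_+=(1-2A\theta-\kappa)\eta_++(A-1)\eta_-\ge\varepsilon|\eta|.$$

The coefficient of $\mu$ is $2-\kappa\ge1$. The coefficient of $V$ is $\varepsilon M/(2p)-1-3\Gamma-A\theta-\kappa$, which is at least $1$ because $A\theta+\kappa\le1$. The total change is thus at least $\frac\varepsilon2(|\eta|+\mu+V)$. By (8) and (13),

$$\|x-x^{k+1}\|_1+|s-1|\le(1+\Gamma)(|\eta|+\mu+V),$$

and the lemma follows. □

*Proof of Theorem 5.* Let $k<K$ and let $\xi$ be admissible at $y^k$. By (10),

$$\ell_\xi(y)=C+s-3T(x)+\sum_r\big[\delta v_r+(1-\xi_r)(w_r-v_r)\big].$$

Relax $\mathrm{LP}(\xi)$ by keeping only the constraints $x\ge0$, $v_r\ge0$ and $w_r\ge0$. For fixed $(x,s)$, the coefficient of $v_r$ is $\delta+(1-\xi_r)(1/\theta-1)>0$. The unique best value is therefore $v_r=\theta\omega(g_r)_+$, and the objective becomes

$$C+\Psi(x,s)+\delta\theta\omega\sum_r\big(g_r(x,s)\big)_+.$$

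The last term is Lipschitz in the $\ell_1$-norm with constant at most $\delta G=\varepsilon/(4(1+\Gamma))$. By Lemma 7, the relaxation has the unique solution $y^{k+1}$. This point lies in $\Omega$, which proves (a).

For (b), take the coordinate $u_j$ that corresponds to $x^{k\bmod2}_{\mathrm{in}_i,1}$. Part (c) follows from (12) and $C\ge6K+1$. Finally, $\nu$ and $p$ are linear in $m$ plus the number of gates, and every constant was computed in polynomial time. □

## 5 Consequences for the DCA

### 5.1 Iteration count and prediction

**Corollary 8.** Fix rationals $2<W<\Lambda$, and consider LCPs whose matrix is a symmetric Z-matrix with diagonal entries $\Lambda$ and column sums at most $W$.

(a) For all large $n$, there are an instance of order $n$ and a point $y^0\in\Omega$, of encoding length polynomial in $n$, such that every run from $y^0$ needs $2^{\Omega(n)}$ LPs to bring $\phi$ below half its initial value.

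(b) Given an instance, a point $y^0\in\Omega$, an index $i$ and an integer $k$ in binary, it is PSPACE-hard to decide whether $y_i^k>0$. This holds even when all runs from $y^0$ have the same first $k$ iterates.

*Proof.* For (a), apply Theorem 5 to the $m$-bit incrementer, which has $O(m)$ gates, with $a^0=0$, $\tau_i=2^{i-1}$ and $K=2^m-2$. Intermediate orders are obtained by adding uncoupled pairs with $q_i=1$, started at zero.

For (b), let a circuit compute one step of a polynomial-space machine and fix its halting configurations. Run a counter alongside it, and take $k=K$ larger than the number of configurations. One bit of $a^k$ records acceptance, and Theorem 5(b) reads this bit from $y^k$. □

By Theorem 5(c), a stopping test on the decrease of $\phi$ with tolerance below 2 is not triggered during these iterations. The restart heuristic of [10, Section 5.1], which acts after termination, is therefore not invoked during them.

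### 5.2 The neutral starting point

The LCP experiments in [10] use the point $y=w=\mathbf 1$ to select the first subproblem, which is then $\mathrm{LP}(\frac12\mathbf 1)$. By Proposition 2(a), this LP solves all the diagonally dominant instances above. Good conditioning, however, does not protect this start.

**Proposition 9.** Fix rationals $2<W<\Lambda$. For all large $n$, there is an LCP of order $n$ and polynomial encoding length whose matrix is a symmetric M-matrix with diagonal entries $\Lambda$ and eigenvalues in $[\Lambda-W,\Lambda+W]$, such that $\mathrm{LP}(\frac12\mathbf 1)$ has a unique solution and every run from that solution needs $2^{\Omega(n)}$ LPs to solve the LCP.

*Proof.* Take the counter instance $(q,N)$ of Corollary 8(a) for some rational $W_0\in(2,W)$, and let $\xi^0$ be given by the $y$-rule at $y^0$. The entries of $c(\xi^0)$ lie in $[-W_0,\Lambda]$, so the entries of

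$$\beta\triangleq\mathbf 1+N\mathbf 1-c(\xi^0)/\Lambda$$

lie in $(0,\Lambda+2)$. Fix an integer $L>\Lambda+2$ with $(\Lambda+2)/\sqrt L\le W-W_0$. Attach $L$ new variables $z_{il}$ to each index $i$, and use the slacks

$$\tilde w_i=w_i-\frac{\beta_i}L\sum_{l=1}^Lz_{il},\qquad \tilde w_{il}=C+2+\Lambda z_{il}-\frac{\beta_i}Ly_i.$$

The new matrix is a symmetric Z-matrix with diagonal entries $\Lambda$. Its off-diagonal part has spectral norm at most $W_0+(\Lambda+2)/\sqrt L\le W$. This gives the eigenvalue bounds, and a positive definite Z-matrix is an M-matrix.

Every feasible $(y,z)$ has $y\in\Omega$. Each $(y^k,0)$ is feasible with $\tilde w_{il}>0$, because the entries of $y^k$ are at most $C+1$. Up to a constant, twice the objective of the new $\mathrm{LP}(\frac12\mathbf 1)$ is

$$c(\xi^0)^Ty/\Lambda+\sum_{i,l}(1+\Lambda-\beta_i/L)\,z_{il},$$

so its unique solution is $(y^1,0)$. At $(y^k,0)$, every new index has weight one, and the next objective is

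$$\ell_\xi(y)+\sum_{i,l}\big(1-(1-\xi_i)\beta_i/L\big)z_{il},$$

where $\xi$ is admissible at $y^k$. The coefficients of $z$ are positive, so the unique solution is $(y^{k+1},0)$ for $k<K$. The order has grown by the constant factor $L+1$, and other orders are obtained by padding as before. □

### 5.3 Comparison with the bilinear penalty

For the penalty $y^Tw$, the authors of [10] proposed the decomposition $\frac14\|y+w\|_2^2-\frac14\|y-w\|_2^2$. Up to a constant, its DCA subproblem is

$$\underset{y\in\Omega}{\text{minimize}}\ \ y^Tw+\tfrac14\big\|(y-w)-(y^k-w^k)\big\|_2^2. \tag{17}$$

The following estimate is the standard argument for proximal steps on a strongly convex function.

**Proposition 10.** Let $N$ be symmetric positive definite, and let $\alpha$ be the largest value of $(\lambda-1)^2/(\lambda+1)^2$ over its eigenvalues $\lambda$. If $y^k\in\Omega$ and $y^{k+1}$ solves (17), then $(y^{k+1})^Tw^{k+1}\le\alpha\,(y^k)^Tw^k$.

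*Proof.* Let $y^*$ solve (1), and put $d=y^*-y^k$ and $t=1-\alpha$. At the feasible point $y^k+td$, the objective of (17) equals

$$(1-t)(y^k)^Tw^k-t(1-t)\,d^TNd+\tfrac14t^2\|(N-I)d\|_2^2.$$

Every eigenvalue satisfies $t(\lambda-1)^2\le4(1-t)\lambda$, so the last two terms have a nonpositive sum. □

Take $\Lambda=4$ and $W=3$ in Proposition 9. The eigenvalues lie in $[1,7]$, so $\alpha\le9/16$. From $y=w=\mathbf 1$, the first solution of (17) is feasible and has polynomial encoding length. The bilinear method thus reaches $y^Tw\le2^{-b}$ in a number of iterations polynomial in $n$ and $b$. From the same start, the piecewise linear method keeps $\phi\ge1$ for $2^{\Omega(n)}$ iterations. The ranking observed in [10, Table 1] can therefore be reversed by an exponential factor.

## 6 Conclusions and Further Research

For M-matrices with diagonal entries at least 4, the off-diagonal column sum two separates linear from exponential worst-case behavior of the piecewise linear DCA. Below it, a fixed tie rule suffices. Above it, there are instances on which no choice of subgradients helps.

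These instances are easy as LCPs, since their solution is $y=0$. The slowness comes from the method and from the relative scaling of $y$ and $w$ in the penalty. Dividing $(q,N)$ in Theorem 5 by $\Lambda$ leaves the solution unchanged and, by Proposition 2(a), makes every run finish in one step. Scaling can thus achieve what subgradient selection cannot.

Several cases remain open. Our results do not cover $W=2$, which includes the tridiagonal matrix with entries $-1,4,-1$. Theorem 3 is proved for the $y$-rule, and we do not know the threshold for the neutral rule $\xi_i=\frac12$. Finally, the hard instances are dense and use rationals with polynomially many bits. It would be useful to know whether exponential runs also occur for banded matrices or for integer data of polynomial magnitude.
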